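\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Binary perceptron: rapid mixing on a wide cluster\\ and Spencer's theorem by Glauber dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
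\maketitle

\begin{abstract}
At low constraint density, the random binary perceptron has a cluster of solutions of almost maximal diameter, although typical solutions are isolated. A large diameter does not exclude bottlenecks, and does not explain how local dynamics could reach the cluster. We show that there is a wide cluster on which local dynamics mixes rapidly, and that the constraints need not be random.

Let $G$ be any $m\times n$ matrix with entries in $[-1,1]$, where $m\le\alpha n$, $\alpha$ is fixed and $n$ is large. Let $\kappa\ge C\sqrt{\min\{\alpha,1\}\log(\alpha+1/\alpha)}$, with $C$ an absolute constant. We construct an explicit loss whose Gibbs measure on $\cube$ gives mass at least $1-e^{-n^{1/9}}$ to $\{\|Gx\|_\infty\le\kappa\sqrt n\}$, and whose Glauber dynamics has spectral gap at least $1/(2n)$. The dynamics finds a solution in polynomial time from any starting point, and the solutions contain a weighted expander inside a cluster of diameter $n$. For $\alpha\ge1$ the margin is that of Spencer's theorem and is optimal up to $C$. For $\alpha<1$ it is within a factor $O(\sqrt{\log(2/\alpha)})$ of the worst-case optimum. A measure with the same gap and rounding error exists around every point of $(-1,1)^n$. This gives expanders in the asymmetric perceptron whenever weights in $(-1,1)$ attain the corresponding extra margin.
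\end{abstract}

\section{Introduction}
The binary perceptron is the problem of fitting one neuron with $\pm1$ weights to a list of patterns. Its study in statistical physics goes back to Gardner and Derrida \cite{GD} and to Krauth and M\'ezard \cite{KM}. It has since become a test case for the relation between the geometry of a solution space and the performance of algorithms.

Let $G$ be an $m\times n$ matrix and let $\kappa$ be a real number, called the margin. The solution sets of the asymmetric binary perceptron (ABP) and of the symmetric binary perceptron (SBP) of \cite{APZ} are
\begin{align*}
S(G)=\{x\in\cube: Gx\ge\kappa\sqrt n\text{ entrywise}\},\qquad
\tilde S(G)=\{x\in\cube:\|Gx\|_\infty\le\kappa\sqrt n\}.
\end{align*}
Usually $G$ has independent sign or Gaussian entries, and $m/n$ tends to a constraint density $\alpha$.

For such $G$, almost every solution is isolated \cite{PX,ALS1,GL}. Baldassi et al.\ \cite{BIL1,BIL2} proposed that algorithms succeed by reaching rare dense regions of solutions, and observed that Monte Carlo dynamics reaches them once the loss is replaced by a local entropy. See \cite{Bar} for a recent development of this picture. Abbe, Li and Sly \cite{ALS2} proved that at low density there is a cluster of almost maximal diameter, which they call the wide web, and that a multiscale majority algorithm finds a point in it. Their proof exhibits long paths of solutions. It does not say whether such a cluster has bottlenecks, or whether a local dynamics can reach it and explore it.

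Our main result is that the solutions carry almost all of the mass of a measure whose single-flip dynamics has nearly the spectral gap of the unconstrained hypercube. For the SBP this holds for \emph{every} matrix with entries in $[-1,1]$, when the density is small enough in terms of the margin. There is no assumption of independence, and none on the spectrum of $G$. For the ABP it holds for every such matrix that admits weights in $(-1,1)$ with some extra margin. In both models, the real solutions with this extra margin are the means of rapidly mixing measures that all concentrate on the same cluster. When $m=n$, we obtain a proof of Spencer's theorem \cite{Spe}, without partial coloring, in which the coloring is a sample from Glauber dynamics.

\subsection{The loss landscape}
For real weights the solution set is a polytope, and convexity explains why local dynamics works. This does not transfer directly to the hypercube, since every subset of $\cube$ is the trace of a convex set. We recover convexity in three steps.

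First, we average a convex function over a specific product noise. The discrete second derivatives of the result are then \emph{exactly} the off-diagonal entries of a positive semidefinite matrix. If the rows of this matrix are short, a Bochner identity gives a spectral gap. It also gives a hypercube version of Pr\'ekopa's theorem \cite{Pre}: the partition function is log-concave under translations of the constraints.

Second, we keep those rows short at every point and for every $G$. We use a soft maximum of the constraints with small total weight, which bounds the diagonal of the Hessian. We then take its Moreau envelope, which bounds the operator norm.

Third, one such term only controls most of the constraints, so we add terms at inverse temperatures $\lambda,2\lambda,4\lambda,\dots$ with decreasing weights. The Pr\'ekopa inequality bounds the second moment of the forces exerted by one term. This second moment is the exponential sum that defines the next term. Each doubling therefore costs only $O(\lambda^{-1}\log\lambda)$ in margin, which is summable. The terms play the role of the rounds in the majority algorithms of \cite{KR,ALS2}, but they all act at once and on all coordinates.

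\subsection{The learning, discrepancy and sampling interplay}
For random $G$, efficient algorithms are given in \cite{KR,BS,ALS2,LSZ,JL}, and the performance of Lipschitz algorithms is characterized in \cite{HSS}. As $\kappa\to0$ in the SBP, the algorithm of \cite{BS} reaches densities of order $\kappa^2$, and an overlap gap obstructs stable algorithms at order $\kappa^2\log(1/\kappa)$ \cite{GKPX}. The wide web of \cite{ALS2} is constructed at order $\kappa^{10}$. Ours exists at order $\kappa^2/\log(1/\kappa)$, for every bounded matrix. Our measure is far from uniform on the solutions. For random $G$ this is unavoidable, since typical solutions are isolated; see also \cite{EG,GHLS}.

For arbitrary $G$, solving the SBP is the problem of discrepancy minimization. Spencer's theorem was made algorithmic by Bansal \cite{Ban} and by Lovett and Meka \cite{LM}, through walks inside the solid cube. Its extension to the rounding of fractional points follows from \cite{LSV}. So the existence of the solutions considered here is known. What is new is a rapidly mixing measure on them.

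The closest earlier work is that of Guo, Spielman and Zhang \cite{GSZ}, who obtain subgaussian vector balancing from an Ising model. The quadratic term of our loss serves that purpose, and we claim no novelty for it. A subgaussian bound controls all $m$ constraints only at a margin growing like $\sqrt{\log m}$. The other terms of our loss remove this growth.

Bochner identities for jump processes were developed in \cite{BCDP}. Wang \cite{Wan} applied this method to Ising models, and reports there that Guo and Zhang obtained the gap $(1-\lambda_{\max}(\tanh J))/n$ for interaction matrix $J$. Chen and Wang \cite{CW} proved a discrete analogue, for birth-death chains, of the Brascamp--Lieb inequality \cite{BL}. Our Lemma \ref{l:BL} is a statement of the same kind for general Hamiltonians on the hypercube, and we include its short proof.

\section{Results}
We begin with the notions of connectivity that we use. We write $x\sim y$ if $x,y\in\cube$ are at Hamming distance one. A \emph{cluster} is a connected component of the solution set for this relation, and diameters are measured in Hamming distance. The Euclidean norm is $|\cdot|$.

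\begin{defn}[Glauber dynamics]
Let $\mu$ be a probability measure on $\cube$ with full support. A step of Glauber dynamics picks a uniform coordinate and resamples it from $\mu$ given the others. Its \emph{spectral gap} is the largest $\gamma$ such that $\gamma\Var_\mu(g)\le\frac1n\sum_i\E_\mu\Var_i(g)$ for all $g$. Here $\Var_i$ is the variance given all coordinates but the $i$-th.
\end{defn}

\begin{defn}[Expander]
A set $V\subset\cube$ is a \emph{$\mu$-expander} if every $U\subset V$ with $\mu(U)\le1/2$ satisfies
\[
\sum_{x\in U,\ y\in V\setminus U,\ x\sim y}\min\{\mu(x),\mu(y)\}\ge\tfrac18\,\mu(U).
\]
\end{defn}

The spectral gap never exceeds $1/n$, as one sees from $g=x_1$. The whole hypercube with the uniform measure has gap $1/n$, and its expansion constant is $1$ in place of $1/8$. Set
\[
\delta=\delta(\alpha):=\sqrt{\min\{\alpha,1\}\,\log(\alpha+1/\alpha)}.
\]

\begin{thm}\label{t:main}
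For every $\veps\in(0,1/2]$ there is $C=C(\veps)$ such that the following holds for all $\alpha>0$, all $n\ge n_0(\alpha,\veps)$ and all $G\in[-1,1]^{m\times n}$ with $m\le\alpha n$. There are probability measures $\mu_z$ on $\cube$ with full support, depending continuously on $z\in(-1,1)^n$, such that for $X\sim\mu_z$:\\
1. $\E X=z$, and $\E e^{\ip v{X-z}}\le e^{|v|^2/(2-2\veps)}$ for all $v\in\bR^n$.\\
2. $\|G(X-z)\|_\infty\le C\delta\sqrt n$ with probability at least $1-\exp(-n^{1/9})$.\\
3. The Glauber dynamics of $\mu_z$ has spectral gap at least $(1-\veps)/n$.\\
Moreover, $\mu_0(x)=\mu_0(-x)\le2^{-(1-\veps/2)n}$ for all $x$.
\end{thm}

For $\alpha\ge1$ the order of $\delta$ cannot be improved: by a first moment bound, a random sign matrix has no solution at a small multiple of this margin. For $\alpha<1$, a Hadamard matrix padded with zero columns shows that a margin of order $\sqrt\alpha$ is needed.

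The next two theorems keep the assumptions and notation of Theorem \ref{t:main}. We first name the real solutions that have room for rounding.

\begin{defn}\text{}\\
1. For the SBP, let $\cP=\{z\in(-1,1)^n:\|Gz\|_\infty\le(\kappa-C\delta)\sqrt n\}$.\\
2. For the ABP, let $\cP=\{z\in(-1,1)^n:Gz\ge(\kappa+C\delta)\sqrt n\text{ entrywise}\}$.
\end{defn}

\begin{thm}\label{t:web}
Suppose that $\cP$ is nonempty, which for the SBP means $\kappa\ge C\delta$. Then a single cluster $\cC$ contains, for every $z\in\cP$, a $\mu_z$-expander of $\mu_z$-measure at least $1-\exp(-n^{1/10})$. Furthermore:\\
1. For the SBP, $\cC$ has diameter $n$ and at least $2^{(1-\veps)n}$ elements.\\
2. For the ABP, $\cC$ has diameter at least $\frac12\|z-z'\|_1-1$ for all $z,z'\in\cP$.
\end{thm}

The measure $\mu_0$ is the Gibbs measure of an explicit loss, so it also gives an algorithm. For $z\ne0$ the loss contains parameters defined by a saddle point, and we make no claim about computing them.

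\begin{thm}\label{t:algo}
Consider the SBP with $\kappa\ge C\delta$. There is $C'=C'(\alpha,\veps)$ such that, from any starting point, the law of the Glauber dynamics of $\mu_0$ after $\lceil C'n^{5/2}\rceil$ steps is within $e^{-n}$ of $\mu_0$ in total variation. In particular, the state then lies in $\cC$ with probability at least $1-2\exp(-n^{1/10})$. Given $G$, these steps can be simulated to total variation error $1/n$ with polynomially many real arithmetic operations.
\end{thm}

We record the resulting densities in the two models.

\begin{cor}\label{c:sbp}
For every $\veps\in(0,1/2]$ there is $c>0$ with the following property. Suppose that $0<\kappa\le1$ and $m/n\le c\kappa^2/\log(2/\kappa)$, or that $\kappa\ge1$ and $m/n\le ce^{c\kappa^2}$. Then for $n\ge n_0(\kappa,\veps)$, the SBP conclusions of Theorems \ref{t:web} and \ref{t:algo} hold for every $G\in[-1,1]^{m\times n}$.
\end{cor}

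\begin{cor}\label{c:abp}
Let $G$ have independent uniform $\pm1$ entries and $m=\lfloor\alpha n\rfloor$ rows. For every $\kappa\in\bR$ and $\veps\in(0,1/2]$, if $\alpha$ is small enough, then with high probability Theorem \ref{t:web} applies to the ABP and $\cC$ has diameter at least $(1-\veps)n$.
\end{cor}

\subsection{Open problems}
\begin{ques}
For $\alpha<1$, does Theorem \ref{t:main} hold with $\sqrt\alpha$ in place of $\delta$? Does it hold with rounding error $O(1)$ whenever the columns of $G$ have Euclidean norm at most one?
\end{ques}
\begin{ques}
For random $G$, up to which density do the solutions carry a measure with inverse polynomial gap? How does it compare with the threshold for a wide web asked for in \cite{ALS2}?
\end{ques}
\begin{ques}
Does the Glauber dynamics of $\mu_0$ mix in $O(n\log n)$ steps?
\end{ques}

\section{The multiscale loss}
Fix $\veps$ and $\alpha$, and let $n$ be large in terms of both. For the construction, add zero rows so that $m=\lfloor\alpha n\rfloor$. Put $A=G/\sqrt n$. Then
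\[
|A_{ai}|\le n^{-1/2},\qquad|A^Te_a|\le1,\qquad|Ae_i|^2\le\alpha .
\]
For $g:\cube\to\bR$, let $\partial_ig$ be half the difference between the values of $g$ at $x_i=1$ and at $x_i=-1$. It does not depend on $x_i$. We write $\partial g=(\partial_ig)_{i\le n}$, and keep $\nabla$ for ordinary derivatives.

\subsection{Noisy copies}
\begin{defn}
Let $0<q\le1/2$. Take independent $\beta_i\in\{0,1\}$ with mean $q$, and $U_i$ uniform on $[-1,1]$. The \emph{$q$-noisy copy} $\xi$ of $x\in\cube$ and its weight matrix are
\[
\xi_i=\frac{(1-\beta_i)x_i+\beta_iU_i}{1-q},\qquad W=\diag(\beta_i/q).
\]
We write $\E_\xi$ and $\Var_\xi$ when only the noise is averaged.
\end{defn}

\begin{lem}\label{l:noise}
Let $\phi:\bR^n\to\bR$ be smooth and let $\bar\phi(x)=\E_\xi\phi(\xi)$.\\
1. $\partial\bar\phi=\E_\xi[W\nabla\phi(\xi)]$, and $\partial_i\partial_j\bar\phi=\E_\xi[W\nabla^2\phi(\xi)W]_{ij}$ for $i\ne j$.\\
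2. $\Var_\xi\phi(\xi)\le16\,\E_\xi|\nabla\phi(\xi)|^2$.\\
3. $\E_\xi\xi=x$, and $\E_\xi e^{\ip v{\xi-x}}\le e^{6q|v|^2}$ whenever $\|v\|_\infty\le1/3$.
\end{lem}
\begin{proof}
Let $b=1/(1-q)\le2$, and first take $n=1$. Then
\[
\partial_1\bar\phi=\frac{\phi(b)-\phi(-b)}{2b}=\E_\xi[\phi'(\xi)\mid\beta_1=1]=\E_\xi[W\phi'(\xi)].
\]
For general $n$, apply this in coordinate $i$ and then in coordinate $j$, conditioning each time on the noise in the other coordinates. This proves part 1. Again for $n=1$,
\[
\Var_\xi\phi(\xi)\le\E_\xi(\phi(\xi)-\phi(bx))^2\le q\Big(\int_{-b}^b|\phi'|\Big)^2\le4b^2q\,\E_\xi[\phi'(\xi)^2\mid\beta_1=1]\le16\,\E_\xi\phi'(\xi)^2.
\]
Part 2 follows by the Efron--Stein inequality. For part 3, note that $\E_\xi\xi_i=x_i$, $|\xi_i-x_i|\le3$ and $\Var_\xi\xi_i\le b^2-1\le6q$. Then use $e^t\le1+t+t^2$ for $|t|\le1$ in each coordinate.
\end{proof}

\subsection{Definition of the loss}
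\begin{itemize}
\item Level $0$. Define
\[
K=\frac{\veps}{2\alpha}A^T(I+AA^T)^{-1}A,\qquad H_0(x)=\sum_{i<j}\artanh(K_{ij})\,x_ix_j .
\]
The matrix $K$ is positive semidefinite. Since $\|A^T(I+AA^T)^{-1}\|\le1/2$, we have
\begin{equation}\label{e:K}
|K_{ij}|\le\max_lK_{ll}\le\veps/2,\qquad|Ke_i|\le\alpha^{-1/2}.
\end{equation}
\item Levels $1,\dots,R$. Define
\[
\lambda_1=\frac{100}{\veps}\sqrt{\frac{\log(\alpha+1/\alpha)}{\min\{\alpha,1\}}},\qquad\lambda_k=2^{k-1}\lambda_1,\qquad N_k=n\lambda_k^{-8},\qquad\theta_k=\lambda_kN_k,
\]
and let $R$ be the largest $k$ with $\lambda_k\le n^{1/8}$. Note that
\begin{equation}\label{e:lambda}
\lambda_1\ge(50/\veps)\max\{1,\alpha^{-1/2}\},\qquad1\le N_k\le m\quad(1\le k\le R).
\end{equation}
For $y,\tau\in\bR^m$, set
\begin{align*}
M_k(y)&=\frac1{\lambda_k}\log\Big(\frac1{N_k}\sum_{a=1}^m2\cosh(\lambda_ky_a)\Big),\\
f_k(y)&=\min_{r\in\bR^n}\Big\{\theta_kM_k(y-Ar)+\frac{\lambda_k^2}2|r|^2\Big\},\\
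H_k(x;\tau)&=\E_\xi f_k(A\xi+\tau).
\end{align*}
At level $k$, $\xi$ is always the $\lambda_k^{-2}$-noisy copy of $x$. The functions $M_k$ and $f_k$ are even and convex. By \eqref{e:lambda} they are nonnegative.
\end{itemize}
For $0\le k\le R$, a field $h\in\bR^n$ and shifts $\tau=(\tau_1,\dots,\tau_k)\in(\bR^m)^k$, define the probability measure
\begin{equation}\label{e:nu}
\nu_{k,h,\tau}(x)=\frac1{Z_k(h,\tau)}\exp\Big(\ip hx-H_0(x)-\sum_{j=1}^kH_j(x;\tau_j)\Big).
\end{equation}
Each $\mu_z$ will be of the form $\nu_{R,h,\tau}$, and $\mu_0=\nu_{R,0,0}$.

\subsection{Properties of one level}
Fix $1\le k\le R$ and drop the index. Let $r=r(y)$ be the minimizer in the definition of $f(y)$, and put
\[
w=y-Ar,\qquad\pi_a^\pm=e^{\lambda(\pm w_a-M(w))},\qquad\text{so that}\quad\sum_a(\pi_a^++\pi_a^-)=N.
\]

\begin{lem}\label{l:level}
The function $f$ is smooth, and the following hold everywhere.\\
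1. $\nabla f=\lambda(\pi^+-\pi^-)$ and $r=\lambda^{-2}A^T\nabla f$.\\
2. $D:=\nabla^2f$ is positive definite, $\tr D\le\lambda^2N$, $\|D^{1/2}A\|\le\lambda$ and $(A^TDA)_{ii}\le\lambda^{-6}$.\\
3. $H_k(x;\tau)\ge\theta\,(\|Ax+\tau\|_\infty-2N/\lambda)$.\\
4. $H_k(x;\tau)\le\theta\,(M(Ax+\tau-A\rho)+6/\lambda)+\lambda^2|\rho|^2/2$ for every $\rho\in\bR^n$.
\end{lem}
\begin{proof}
The minimization is smooth and strongly convex, so $r(y)$ and $f$ are smooth. The first order condition and the envelope theorem give $\lambda^2r=\theta A^T\nabla M(w)$ and $\nabla f=\theta\nabla M(w)$. This is part 1.

Let $B=\theta\nabla^2M(w)$. It is $\lambda^2N$ times the covariance of a random vector equal to $\pm e_a$ with probability $\pi_a^\pm/N$. Hence $0\prec B\preceq\lambda^2\diag(\pi^++\pi^-)$. Differentiating $y=w+\lambda^{-2}\theta AA^T\nabla M(w)$ gives
\[
D=(B^{-1}+\lambda^{-2}AA^T)^{-1}.
\]
Thus $0\prec D\preceq B$, which yields $\tr D\le\lambda^2N$ and $(A^TDA)_{ii}\le\lambda^2N/n=\lambda^{-6}$. Also $AA^T\preceq\lambda^2D^{-1}$, which is the norm bound.

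For part 3, we have $M(w)\ge\|w\|_\infty-\lambda^{-1}\log N$ and $\|Ar\|_\infty\le|r|\le\lambda^{-2}\|\nabla f\|_1\le N/\lambda$. So $f(y)\ge\theta(\|y\|_\infty-2N/\lambda)$, and Jensen's inequality finishes the proof.

For part 4, use $\rho$ as a competitor in $f(A\xi+\tau)$ and move $\E_\xi$ inside the logarithm. By Lemma \ref{l:noise}.3 with $v=\pm\lambda A^Te_a$, the noise multiplies the mean of each exponential by at most $e^6$.
\end{proof}

\section{Well-connected clusters}
We now state two lemmas and deduce the results from them. The lemmas are proved in Sections \ref{s:curv} and \ref{s:cost}.

\subsection{The measures $\mu_z$}
\begin{lem}\label{l:curv}
For all $0\le k\le R$ and all $h,\tau$:\\
1. The Glauber dynamics of $\nu_{k,h,\tau}$ has spectral gap at least $(1-\veps)/n$.\\
2. $\Cov(\nu_{k,h,\tau})\preceq((1-\veps)I+K)^{-1}$.\\
3. If $k\ge1$, then $\nabla_\tau^2\log Z_k(h,\tau)$ is negative definite.
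\end{lem}

Part 3 is the Pr\'ekopa inequality mentioned in the introduction. By Lemma \ref{l:level}.3, $Z_k(h,\tau)\to0$ as $|\tau|\to\infty$. So $Z_k(h,\cdot)$ has a unique maximizer, and it is smooth in $h$ by the implicit function theorem. Write $Z_k^*(h)$ for the maximum and $\nu_{k,h}^*$ for the corresponding measure. For $k=0$ there is nothing to maximize. Define the cost of level $k\ge1$ by
\[
t_k(h)=\frac1{\theta_k}\log\frac{Z_{k-1}^*(h)}{Z_k^*(h)}.
\]
If $\tau$ is the maximizer of $Z_k(h,\cdot)$, then
\begin{equation}\label{e:exp}
\E_{\nu_{k,h}^*}e^{H_k(x;\tau_k)}=\frac{Z_{k-1}(h,\tau_1,\dots,\tau_{k-1})}{Z_k^*(h)}\le e^{\theta_kt_k(h)}.
\end{equation}

\begin{lem}\label{l:cost}
There is $C_1=C_1(\veps)$ such that $t_R(h)\le C_1\delta$ for all $h\in\bR^n$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $F=\log Z_R$ and $\varphi(h)=\log Z_R^*(h)$. Then $\nabla\varphi(h)$ is the mean of $\nu_{R,h}^*$, and
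\[
\nabla^2\varphi=\nabla^2_{hh}F-\nabla^2_{h\tau}F\,(\nabla^2_{\tau\tau}F)^{-1}\nabla^2_{\tau h}F\succeq\Cov(\nu_{R,h}^*)\succ0 .
\]
Also $\varphi(h)-\|h\|_1\ge F(h,0)-\|h\|_1$, which is bounded below in $h$. For $z\in(-1,1)^n$, the function $\varphi(h)-\ip hz$ therefore has a unique minimizer $h(z)$. It is continuous in $z$ by the inverse function theorem. Define $\mu_z=\nu_{R,h(z)}^*$. This measure has mean $z$, and part 3 of the theorem is Lemma \ref{l:curv}.1.

Every exponential tilt of $\mu_z$ is of the form \eqref{e:nu}. By Lemma \ref{l:curv}.2, the log-Laplace transform of $\mu_z$ has Hessian at most $(1-\veps)^{-1}I$ everywhere. This proves part 1.

For part 2, the choice of $R$ gives $\theta_R\ge n^{1/8}$ and $2N_R/\lambda_R\le1024\,n^{-1/8}\le\delta$. Let $\tau$ be the shifts of $\mu_z$. Lemma \ref{l:level}.3, inequality \eqref{e:exp} and Lemma \ref{l:cost} give
\[
\E\exp\big(\theta_R\|AX+\tau_R\|_\infty\big)\le\exp\big(\theta_R(C_1+1)\delta\big).
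\]
By Jensen's inequality, $\|Az+\tau_R\|_\infty\le(C_1+1)\delta$. By Markov's inequality, $\|AX+\tau_R\|_\infty\le(C_1+2)\delta$ except with probability $e^{-\delta\theta_R}\le\exp(-n^{1/9})$. So part 2 holds with $C=2C_1+3$.

Finally, $Z_R(h,\tau)=Z_R(-h,-\tau)$. So the maximizer at $h=0$ is $\tau=0$, the measure $\nu_{R,0,0}$ is even, and $\mu_0=\nu_{R,0,0}$. Let $H=H_0+\sum_kH_k(\cdot\,;0)$. The function $\artanh$ has nonnegative Taylor coefficients, so the matrix $(\artanh K_{ij})$ is positive semidefinite by the Schur product theorem. Hence
\[
H\ge H_0\ge-\tfrac n2\artanh(\veps/2)\ge-0.26\,\veps n .
\]
Under the uniform measure $H_0$ has mean zero. By Lemma \ref{l:level}.4 with $\rho=0$, the mean of $H_k(\cdot\,;0)$ is at most
\begin{equation}\label{e:unif}
N_k\big(\log(2m/N_k)+\lambda_k^2/2+6\big)\le N_k\lambda_k^2=n\lambda_k^{-6}.
\end{equation}
These bounds sum to at most $\veps n/100$. By Jensen's inequality $Z_R(0,0)\ge2^ne^{-\veps n/100}$, so $\mu_0(x)\le2^{-n}e^{0.27\veps n}\le2^{-(1-\veps/2)n}$.
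\end{proof}

\subsection{One cluster containing all the expanders}
\begin{proof}[Proof of Theorem \ref{t:web}]
Fix $z\in\cP$. Write $\mu=\mu_z$ and $\gamma=1/(2n)$, and let $S$ be the solution set of the model. Theorem \ref{t:main} gives $\eta:=\mu(S^c)\le\exp(-n^{1/9})$. For disjoint sets $U,U'$, let
\[
Q(U,U')=\frac1n\sum_{x\in U,\ y\in U',\ x\sim y}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}.
\]
Then $Q(U,U')\le\mu(U')$. The spectral gap gives $Q(U,U^c)\ge\gamma\mu(U)/2$ whenever $\mu(U)\le1/2$.

We use a standard pruning argument. Among the sets $U_0\subset S$ with $\mu(U_0)\le1/2$ and $Q(U_0,S\setminus U_0)\le\gamma\mu(U_0)/4$, choose one of largest measure. It may be empty. Then $\gamma\mu(U_0)/2\le\gamma\mu(U_0)/4+\eta$. So $V=S\setminus U_0$ satisfies
\[
\mu(V^c)\le5\eta/\gamma\le\exp(-n^{1/10})\le\gamma/20 .
\]
Let $U\subset V$ be nonempty with $\mu(U)\le1/2$. If $\mu(U\cup U_0)\le1/2$, then $Q(U,V\setminus U)\ge\gamma\mu(U)/4$, since otherwise $U\cup U_0$ would contradict the choice of $U_0$. If not, then $\mu(U)\ge1/4$ and
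\[
Q(U,V\setminus U)\ge\gamma\mu(U)/2-\gamma/20\ge\gamma\mu(U)/4 .
\]
Thus $V$ is a $\mu$-expander. In particular it is connected, and it lies in a cluster $\cC(z)$.

The cluster $\cC(z)$ is the only one with $\mu_z$-measure greater than $1/2$. By continuity of $\mu_z$, it is a locally constant function of $z\in\cP$. Since $\cP$ is convex, it is a single cluster $\cC$.

For the SBP we have $0\in\cP$, and $\mu_0$ is even. So $\cC$ meets $-\cC$ and has diameter $n$. Its size is at least $\frac12 2^{(1-\veps/2)n}\ge2^{(1-\veps)n}$. For the ABP, take independent $X\sim\mu_z$ and $X'\sim\mu_{z'}$. Their expected Hamming distance is at least $\frac12\|z-z'\|_1$. It is at most the diameter of $\cC$ plus $2n\exp(-n^{1/10})$.
\end{proof}

\subsection{Reaching the cluster}
\begin{proof}[Proof of Theorem \ref{t:algo}]
Let $H$ be the loss of $\mu_0$, as above. By \eqref{e:K}, $|H_0|\le\alpha^{-1/2}n^{3/2}$. Since $\|Ax\|_\infty\le\sqrt n$, Lemma \ref{l:level}.4 and \eqref{e:unif} give $0\le H_k(x;0)\le\theta_k\sqrt n+n\lambda_k^{-6}$. Hence $\log(1/\min_x\mu_0(x))=O_\alpha(n^{3/2})$. The Glauber kernel is an average of orthogonal projections, so its eigenvalues are nonnegative. After $t$ steps, the total variation distance to $\mu_0$ is therefore at most $(\min_x\mu_0(x))^{-1/2}e^{-t/(2n)}$. This gives the mixing bound, and Theorem \ref{t:web} gives the statement about $\cC$.

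A step at coordinate $i$ draws a sign with mean $-\tanh\partial_iH(x)$. By Lemmas \ref{l:noise}.1 and \ref{l:level}.1,
\[
\partial_iH(x)=\sum_{j\ne i}\artanh(K_{ij})x_j+\sum_{k=1}^R\lambda_k^2\,\E_\xi\big[W_{ii}\,r_k(A\xi)_i\big].
\]
The $k$-th term is the mean of a variable bounded by $\lambda_k^3N_k\le n$. The vector $r_k(A\xi)$ minimizes a function whose Hessian lies between $\lambda_k^2I$ and $(1+N_k)\lambda_k^2I$. Gradient descent computes it to any inverse polynomial accuracy in polynomial time. By Hoeffding's inequality, polynomially many noisy copies then give $\partial_iH(x)$ to within $n^{-5}$, except with probability $n^{-5}$. Each simulated step can be coupled with an exact step except with probability $O(n^{-5})$. A union bound over the steps finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{l:curv}}\label{s:curv}
\subsection{A Brascamp--Lieb inequality on the hypercube}
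\begin{lem}\label{l:BL}
Let $H:\cube\to\bR$ and $\nu\propto e^{-H}$. Let $T(x)$ have zero diagonal and entries $T_{ij}=\tanh(\partial_i\partial_jH)$ for $i\ne j$. Suppose that $I+T(x)\succeq\gamma I$ for all $x$, where $\gamma>0$. Then the Glauber dynamics of $\nu$ has spectral gap at least $\gamma/n$, and for all $g$,
\[
\Var_\nu(g)\le\E_\nu\ip{\partial g}{(I+T)^{-1}\partial g}.
\]
\end{lem}
\begin{proof}
Put $\ell_i=\partial_iH$ and $c_i=e^{x_i\ell_i}$. Given the other coordinates, $x_i$ has law $e^{-x_i\ell_i}/(2\cosh\ell_i)$. Writing $\E_i$ for this conditional expectation, we have
\begin{equation}\label{e:one}
\E_i[x_ic_ig]=\frac{\partial_ig}{\cosh\ell_i},\qquad\E_ic_i=\frac1{\cosh\ell_i},\qquad\E_ic_i^2=1.
\end{equation}
For a function $\phi$, let $u_i=c_i\partial_i\phi$ and $\cL\phi=\sum_ix_iu_i$. By \eqref{e:one},
\begin{equation}\label{e:ibp}
\E_\nu[g\,\cL\phi]=\sum_i\E_\nu\frac{\partial_i\phi\,\partial_ig}{\cosh\ell_i}=\E_\nu\ip u{\partial g}.
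\end{equation}
So $\cL$ is self-adjoint, and its kernel consists of the constants. Choose $\phi$ with $\cL\phi=g-\E_\nu g$. Then each expression in \eqref{e:ibp} equals $\Var_\nu(g)$.

Fix $i\ne j$ and condition on the other coordinates. On the remaining four points, $b=\partial_i\partial_jH$ is constant and $\nu(x)c_ic_j$ is a positive constant times $e^{bx_ix_j}$. For $s=\pm1$ we have $e^{bs}(s-\tanh b)=s/\cosh b$. The conditional mean of $(x_ix_j-T_{ij})u_iu_j$ is therefore a positive multiple of
\[
\sum_{x_i,x_j}x_ix_j\,\partial_i\phi\,\partial_j\phi=4(\partial_i\partial_j\phi)^2\ge0 .
\]
Summing over $i$ and $j$, we obtain
\begin{equation}\label{e:bochner}
\Var_\nu(g)=\E_\nu(\cL\phi)^2\ge\E_\nu\ip u{(I+T)u}\ge\gamma\,\E_\nu|u|^2.
\end{equation}
By Cauchy--Schwarz in the last expression of \eqref{e:ibp},
\[
\Var_\nu(g)^2\le\E_\nu\ip u{(I+T)u}\cdot\E_\nu\ip{\partial g}{(I+T)^{-1}\partial g}.
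\]
With \eqref{e:bochner}, this proves the variance bound. Next, $\E_\nu|\partial\phi|^2=\E_\nu|u|^2$ by \eqref{e:one}, and $\Var_i(g)=(\partial_ig)^2/\cosh^2\ell_i$. Cauchy--Schwarz in the middle expression of \eqref{e:ibp} gives $\Var_\nu(g)^2\le\E_\nu|u|^2\sum_i\E_\nu\Var_i(g)$. With \eqref{e:bochner}, this proves the gap.
\end{proof}

\subsection{Curvature of the loss}
Fix $k,h,\tau$ and let $\nu=\nu_{k,h,\tau}$. For $1\le l\le k$, write $D_l=\nabla^2f_l(A\xi+\tau_l)$, and define the positive semidefinite matrices
\[
J_l(x)=\E_\xi[WA^TD_lAW],\qquad J(x)=\sum_{l=1}^kJ_l(x).
\]
By Lemma \ref{l:noise}.1, the matrix $T$ of Lemma \ref{l:BL} has entries $T_{ij}=\tanh(\artanh K_{ij}+J_{ij})$ for $i\ne j$.

\begin{lem}\label{l:T}
For all $x$, we have $I+T(x)\succeq(1-\veps)I+K+J(x)$.
\end{lem}
\begin{proof}
Fix $l$ and write $\lambda=\lambda_l$ and $\Gamma=A^TD_lA$. Lemma \ref{l:level}.2 gives $\Gamma_{ii}\le\lambda^{-6}$ and $|\Gamma e_i|^2\le\|\Gamma\|\,\Gamma_{ii}\le\lambda^{-4}$. Since $\E_\xi W_{ii}^2=\lambda^2$, we get $(J_l)_{ii}\le\lambda^{-4}$. For $j\ne i$, Cauchy--Schwarz gives
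\[
(J_l)_{ij}^2=\big(\E_\xi[W_{jj}\Gamma_{ij}\mid\beta_i=1]\big)^2\le\lambda^2\,\E_\xi[\Gamma_{ij}^2\mid\beta_i=1].
\]
Hence $|J_le_i|^2\le\lambda^{-8}+\lambda^{-2}$. Summing over the levels and using \eqref{e:lambda},
\begin{equation}\label{e:J}
|Je_i|\le4/\lambda_1\le(\veps/12)\min\{1,\sqrt\alpha\}.
\end{equation}
For $|a|<1$ and $b\in\bR$,
\[
|\tanh(\artanh a+b)-a-b|=\Big|\int_0^b\tanh^2(\artanh a+t)\,dt\Big|\le|b|(|a|+|b|).
\]
By \eqref{e:K} and \eqref{e:J}, the absolute values in row $i$ of the symmetric matrix $K+J-T$ therefore sum to at most
\[
K_{ii}+J_{ii}+|Je_i|\big(|Ke_i|+|Je_i|\big)\le\veps/2+3\veps/12\le\veps .
\]
So its operator norm is at most $\veps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:curv}]
Parts 1 and 2 follow from Lemmas \ref{l:BL} and \ref{l:T}, with $g$ linear for part 2. For part 3, take a nonzero direction $v=(v_1,\dots,v_k)$ and set
\[
g(x)=\sum_l\E_\xi\ip{v_l}{\nabla f_l(A\xi+\tau_l)},\qquad b(x)=\sum_l\E_\xi\ip{v_l}{D_lv_l}>0 .
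\]
The second derivative of $\log Z_k(h,\cdot)$ in the direction $v$ is $\Var_\nu(g)-\E_\nu b$. By Lemma \ref{l:noise}.1 and Cauchy--Schwarz, for every $u\in\bR^n$,
\[
\ip u{\partial g}^2=\Big(\sum_l\E_\xi\ip{AWu}{D_lv_l}\Big)^2\le b\,\ip u{Ju}.
\]
Together with Lemma \ref{l:T}, this gives at every $x$
\[
\ip{\partial g}{(I+T)^{-1}\partial g}=\max_{|u|=1}\frac{\ip u{\partial g}^2}{\ip u{(I+T)u}}\le\frac{\|J\|}{1-\veps+\|J\|}\,b<b .
\]
Lemma \ref{l:BL} now yields
\begin{equation}\label{e:prekopa}
\Var_\nu(g)<\E_\nu b,
\end{equation}
which is part 3.
\end{proof}

\section{Proof of Lemma \ref{l:cost}}\label{s:cost}
Fix $h$ and omit it from the notation. One admissible choice of shifts in $Z_{k+1}$ keeps the maximizer of $Z_k$ and appends an arbitrary $\tau'\in\bR^m$. So by Jensen's inequality, for $0\le k<R$,
\begin{equation}\label{e:append}
\theta_{k+1}t_{k+1}\le-\log\E_{\nu_k^*}e^{-H_{k+1}(x;\tau')}\le\E_{\nu_k^*}H_{k+1}(x;\tau').
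\end{equation}

\subsection{The first level}
\begin{lem}\label{l:base}
Let $\sigma^2=(4/\veps)\min\{\alpha,1\}$. Then $t_1\le\sigma^2\lambda_1/2+(\log(2\alpha\lambda_1^8)+6)/\lambda_1$.
\end{lem}
\begin{proof}
The singular value decomposition of $A$ shows that $A((1-\veps)I+K)^{-1}A^T$ is at most $(2\alpha/\veps)(I+AA^T)$, and also at most $2AA^T$. Its diagonal entries are thus at most $\sigma^2$. By Lemma \ref{l:curv}.2, $(Ax)_a$ has variance at most $\sigma^2$ under every exponential tilt of $\nu_0^*$. With $\tau'=-A\,\E_{\nu_0^*}x$, it follows that
\[
\E_{\nu_0^*}e^{\pm\lambda_1(Ax+\tau')_a}\le e^{\sigma^2\lambda_1^2/2}.
\]
Now combine \eqref{e:append} with Lemma \ref{l:level}.4 for $\rho=0$. Move the expectation inside the logarithm in $M_1$, and use $2m/N_1\le2\alpha\lambda_1^8$.
\end{proof}

\subsection{Doubling the inverse temperature}
\begin{lem}\label{l:step}
For $1\le k<R$, we have $t_{k+1}\le t_k+(\log\lambda_k+264)/\lambda_k$.
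\end{lem}
\begin{proof}
Write $\lambda=\lambda_k$ and $N=N_k$. Then $\lambda_{k+1}=2\lambda$, $N_{k+1}=N/256$ and $\theta_{k+1}=\lambda N/128$. Let $\tau_k$ be the last shift of $\nu_k^*$. Draw $x\sim\nu_k^*$ and its level-$k$ noisy copy $\xi$, and let $\E$ average over both. Evaluate $r,w,\pi^\pm,D$ and $p=\nabla f_k$ at $y=A\xi+\tau_k$. A bar denotes $\E_\xi$.

The shifts maximize $Z_k$, so $\E p=0$. Inequality \eqref{e:prekopa} then reads
\begin{equation}\label{e:force}
\E\ip v{\bar p}^2\le\E\ip v{Dv}\qquad\text{for all }v\in\bR^m.
\end{equation}

\emph{The forces.} Summing \eqref{e:force} over $v=e_a$ gives $\E|\bar p|^2\le\E\tr D\le\lambda^2N$. By Lemmas \ref{l:noise}.2 and \ref{l:level}.2,
\[
\E|p-\bar p|^2\le16\sum_a\E|A^TDe_a|^2\le16\lambda^2\,\E\tr D\le16\lambda^4N.
\]
Since $p=\lambda(\pi^+-\pi^-)$, we get $\E|\pi^+-\pi^-|^2\le17\lambda^2N$. Also $\pi_a^+\pi_a^-=e^{-2\lambda M_k(w)}\le1$, so $2\pi_a^+\pi_a^-\le2(\pi_a^+\pi_a^-)^{1/2}\le\pi_a^++\pi_a^-$. Hence
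\[
\E\big(|\pi^+|^2+|\pi^-|^2\big)\le17\lambda^2N+N\le18\lambda^2N.
\]
The definitions give the identity
\[
M_{k+1}(w)=M_k(w)+\frac1{2\lambda}\log\frac{|\pi^+|^2+|\pi^-|^2}{N_{k+1}}.
\]
Moreover, $\theta_k\E M_k(w)\le\E H_k(x;\tau_k)\le\theta_kt_k$ by \eqref{e:exp} and Jensen's inequality. Using convexity of $M_{k+1}$ and concavity of the logarithm, we obtain
\begin{equation}\label{e:M}
\E M_{k+1}(\bar w)\le\E M_{k+1}(w)\le t_k+\frac{\log(4608\lambda^2)}{2\lambda}\le t_k+\frac{\log\lambda+5}\lambda.
\end{equation}

\emph{The displacement.} We have $\bar r_i=\lambda^{-2}\ip{Ae_i}{\bar p}$. Summing \eqref{e:force} over $v=Ae_i$ gives
\begin{equation}\label{e:r}
\E|\bar r|^2\le\lambda^{-4}\,\E\tr(A^TDA)\le n\lambda^{-10}=N\lambda^{-2}.
\end{equation}

\emph{The next level.} Apply Lemma \ref{l:level}.4 at level $k+1$, with shift $\tau_k$ and $\rho=\bar r(x)$. Since $\E_\xi\xi=x$, we have $Ax+\tau_k-A\bar r=\bar w$. By \eqref{e:append}, \eqref{e:M} and \eqref{e:r},
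\[
t_{k+1}\le\E M_{k+1}(\bar w)+\frac3\lambda+\frac{2\lambda^2\,\E|\bar r|^2}{\theta_{k+1}}\le t_k+\frac{\log\lambda+5+3+256}\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cost}]
The $\lambda_k$ grow geometrically. So Lemmas \ref{l:base} and \ref{l:step} give
\[
t_R\le\frac{\sigma^2\lambda_1}2+\frac{\log(2\alpha)+O(\log\lambda_1)}{\lambda_1},
\]
with an absolute implied constant. Let $L=\log(\alpha+1/\alpha)\ge\log2$. Then $\log(2\alpha)\le2L$ and $\log\lambda_1=O_\veps(L)$. Finally, $L/\lambda_1=\veps\delta/100$ and $\sigma^2\lambda_1=400\,\delta/\veps^2$.
\end{proof}

\subsection{Proof of the corollaries}
\begin{proof}[Proof of Corollary \ref{c:sbp}]
Let $\alpha$ be the stated upper bound on $m/n$, with $c\le1/4$. It suffices to check that $C\delta\le\kappa$ for small $c$. We have $\delta^2\le\alpha\log(2/\alpha)\le1$ for $\alpha\le1$, and $\delta^2\le\log(2\alpha)$ for $\alpha\ge1$. If $\kappa\le c^{-1/2}$, the first bound gives $\delta^2=O(c\log(1/c))\,\kappa^2$. If $\kappa>c^{-1/2}$, the two bounds give $\delta^2\le c\kappa^2$.
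\end{proof}

\begin{proof}[Proof of Corollary \ref{c:abp}]
By \cite[Theorem 2.1]{ALS2}, for every margin and every $\veps'>0$, the random ABP at small enough density has, with high probability, two solutions at distance at least $(1-\veps')n$. Apply this with margin $2|\kappa|+2$ and $\veps'=\veps/3$, and take $\alpha$ so small that also $C\delta\le1$. Multiplying the two solutions by $1-\veps/3$ gives two points of $\cP$. By Theorem \ref{t:web}, the diameter of $\cC$ is at least $(1-\veps/3)^2n-1\ge(1-\veps)n$.
\end{proof}

\end{document}
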